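\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\lsb}{\texttt{CascadeLSB}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Regret Analysis of Diverse Cascading Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diverse cascading bandits model a recommender that must cover the interests of a user who stops reading at the first click. Gupta et al.\ introduced the algorithm \lsb{} for this problem and bounded its scaled regret. We give a short, self-contained proof of their bound, with the same constants and the same range of parameters. The main step is an application of Chebyshev's sum inequality. It shows that the scaled regret of any list is controlled by how far the list is from greedy at the positions that the user examines. This one inequality replaces the offline approximation analysis, the approximation-oracle step, and the regret decomposition of the original proof. We also show that a feature normalization, which the original proof uses implicitly, cannot be omitted in general, but can be for the suggested parameter values.
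\end{abstract}

\section{Introduction}
\label{sec:introduction}

A ranked list of recommendations should cover several interests of its user, and it often has to be learned from clicks that say nothing about the bottom of the list. Yue and Guestrin \cite{yue} modeled the first aspect by submodular topic coverage. Kveton et al.\ \cite{kveton} addressed the second in the cascade model \cite{craswell}. Gupta et al.\ \cite{gupta,hiranandani} combined the two. Their main theorem bounds the scaled regret of \lsb{}, an algorithm that fills the list greedily according to upper confidence bounds (UCBs).

Their proof has four parts. First, two inductions compare the click probability with a submodular function, which gives an approximation ratio $\gamma$ for the offline greedy list. Second, this guarantee is applied to the click probability computed from clipped UCBs. Third, the difference between the optimistic and true click probabilities is expanded as a telescoping sum of products. Fourth, two lemmas of Zong et al.\ \cite{zong} control the estimation error. The second part is not justified by the first, because UCBs need not have diminishing returns, and they can exceed the maximum click probability on which $\gamma$ depends.

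We observe that two sequences are nonincreasing along \emph{every} list: the probability of examining a position, and the best gain available at that position. Chebyshev's sum inequality for these sequences replaces the first three parts. Our contributions are these:
\begin{itemize}
  \item We bound the scaled regret of an arbitrary list by its gaps at the examined positions (Theorem~\ref{thm:list}). The approximation ratio of \cite{gupta} is the case where all gaps are zero.
  \item We deduce the regret bound of \cite{gupta} for \lsb{}, without an oracle assumption (Theorem~\ref{thm:main}). The estimation part uses known ideas and is proved in full from textbook inequalities.
  \item We show when the normalization of features inherited from \cite{zong} can be dropped, and that it cannot always be (Proposition~\ref{prop:norm}).
\end{itemize}

Section~\ref{sec:background} recalls the model and the algorithm. Section~\ref{sec:list} states the inequality for lists, and Section~\ref{sec:analysis} states the regret bound. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusions} concludes. The entire proof of the regret bound is in Appendices~\ref{app:list} and~\ref{app:regret}. All comments on the original proof refer to the arXiv version \cite{gupta}.

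Throughout, $[n]$ stands for $\{1,\dots,n\}$, logarithms are natural, and $\|x\|_M=\sqrt{x\T Mx}$ for a positive definite matrix $M$. A list is identified with its set of items when the order does not matter.

\section{Background}
\label{sec:background}

The definitions in this section are from \cite{gupta}.

\subsection{Diverse Cascade Model}

There are $d$ topics and a finite set $E$ of at least $K$ items. The \emph{topic coverage} is a known function $c:2^E\to[0,1]^d$ with monotone and submodular entries. In other words, the \emph{gain} $\Delta(a\mid S)=c(S\cup\{a\})-c(S)$ is entrywise nonnegative, and it does not increase when $S$ grows. The \emph{preferences} of the user are a probability vector $\theta^*\in[0,1]^d$.

A \emph{list} $A=(a_1,\dots,a_K)$ consists of $K$ distinct items. Let $S_k=\{a_1,\dots,a_k\}$, $S_0=\emptyset$, and
\[
  x_k=\Delta(a_k\mid S_{k-1}),\qquad
  w_k=\langle x_k,\theta^*\rangle,\qquad
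  p_k=\prod_{i<k}(1-w_i).
\]
The user reads the list from the top. On reaching position $k$, the user clicks and leaves with probability $w_k$, and otherwise continues. So position $k$ is examined with probability $p_k$, and the probability of a click is
\begin{equation}
  f(A)=1-\prod_{k=1}^K(1-w_k)=\sum_{k=1}^K p_kw_k .
  \label{eq:f}
\end{equation}
We denote a maximizer of $f$ by $A^*$, and set $f^*=f(A^*)$ and
\[
  c_{\max}=\max_{a\in E}\langle c(\{a\}),\theta^*\rangle,\qquad
  \gamma=\Big(1-\frac1e\Big)\max\Big\{\frac1K,\ 1-\frac{K-1}{2}c_{\max}\Big\}.
\]

\subsection{Diverse Cascading Bandit}

An agent that does not know $\theta^*$ shows a list $A_t$ at each time $t\in[n]$. We write $x_{t,k}$, $w_{t,k}$, and so on for the quantities associated with $A_t$. The user responds as above, with fresh randomness. The agent sees the number $N_t\le K$ of examined positions, and the click indicator $y_{t,k}\in\{0,1\}$ of each position $k\le N_t$. Its \emph{$\gamma$-scaled regret} is
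\[
  R^\gamma(n)=\sum_{t=1}^n\E\big[f^*-f(A_t)/\gamma\big].
\]

\subsection{Algorithm \lsb}

The algorithm has parameters $\sigma>0$ and $\alpha>0$. After $t\ge0$ steps, its Gram matrix and its estimate of $\theta^*$ are
\[
  M_t=I_d+\sigma^{-2}\sum_{s\le t}\sum_{k\le N_s}x_{s,k}x_{s,k}\T,\qquad
  \bar\theta_t=\sigma^{-2}M_t^{-1}\sum_{s\le t}\sum_{k\le N_s}y_{s,k}x_{s,k}.
\]
At time $t$, the UCB of a vector $x$ is $U_t(x)=\langle x,\bar\theta_{t-1}\rangle+\alpha\|x\|_{M_{t-1}^{-1}}$. The list $A_t$ is filled from the top. If $S$ is the set of items placed so far, the next item maximizes $U_t(\Delta(a\mid S))$ over $a\in E\setminus S$. Ties are broken by any fixed rule.

\section{Approximation by an Arbitrary List}
\label{sec:list}

For a list $A$, the \emph{best available gain} at position $k$ is
\[
  m_k=\max_{a\in E\setminus S_{k-1}}\langle\Delta(a\mid S_{k-1}),\theta^*\rangle .
\]
We call $m_k-w_k\in[0,1]$ the \emph{gap} at position $k$.

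\begin{theorem}
\label{thm:list}
Every list $A$ satisfies
\[
  \gamma f^*-f(A)\le\sum_{k=1}^K p_k(m_k-w_k).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:list}.
\end{proof}

The greedy list under $\theta^*$ has zero gaps and is therefore a $\gamma$-approximation, which is Theorem~1 of \cite{gupta}. For any other list, the right-hand side is the expected sum of the gaps at the examined positions. A learning agent thus pays only for the choices on which it receives feedback.

\section{Analysis}
\label{sec:analysis}

The lemmas that Gupta et al.\ import from \cite{zong} assume that all feature vectors have Euclidean norm at most one. We need this only on average over a list:
\begin{equation}
  \sum_{k=1}^K\|x_k\|_2^2\le K\quad\text{for every list }A.
  \tag{N}\label{eq:N}
\end{equation}
The following is Theorem~2 of \cite{gupta}, with the normalization made explicit.

\begin{theorem}
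\label{thm:main}
Assume \eqref{eq:N}. If \lsb{} is run with $\sigma>0$ and
\begin{equation}
  \alpha\ge\frac1\sigma\sqrt{d\log\Big(1+\frac{nK}{d\sigma^2}\Big)+2\log n}+\|\theta^*\|_2,
  \label{eq:alpha}
\end{equation}
then
\begin{equation}
  R^\gamma(n)\le\frac{2\alpha K}{\gamma}
  \sqrt{\frac{dn\log\big(1+\frac{nK}{d\sigma^2}\big)}{\log\big(1+\frac1{\sigma^2}\big)}}+1.
  \label{eq:bound}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

The statement printed in \cite{gupta} does not mention a normalization. The next result shows that it needs one. It also shows that none is needed for $\sigma=1$, the value suggested in \cite{gupta}, or for $\sigma=0.1$, the value in their experiments. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:norm}
\textup{(i)} Theorem~\ref{thm:main} is false if \eqref{eq:N} is omitted.
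\textup{(ii)} If $\sigma\le1$ or $K\ge d$, then Theorem~\ref{thm:main} holds without assuming \eqref{eq:N}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:norm}.
\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is that of Gupta et al.\ \cite{gupta}, whose conference version is \cite{hiranandani}. The model, the algorithm, the constant $\gamma$, and the bound \eqref{eq:bound} are theirs. Our proof also draws on three other lines of work.

\emph{Submodular maximization.} The recursion that gives the factor $1-1/e$ in Appendix~\ref{app:list} is due to Nemhauser et al.\ \cite{nemhauser}. Streeter and Golovin \cite{streeter} and Yue and Guestrin \cite{yue} bound the regret of an inexact greedy algorithm by the sum of its errors at all positions. Under cascade feedback, some of these positions are not observed. Theorem~\ref{thm:list} differs in weighting each error by its examination probability. As far as we know, this inequality and its proof by Chebyshev's sum inequality are new. Takemori et al.\ \cite{takemori} point out, in a related problem, that UCBs lack diminishing returns.

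\emph{Cascading bandits.} Charging regret to examined items goes back to Kveton et al.\ \cite{kveton}, and was used with linear features by Zong et al.\ \cite{zong}. In those models, the attraction of an item does not depend on the items above it. Li et al.\ \cite{li} report a $\sqrt K$ dependence for a hybrid of the linear and diverse models. Vial et al.\ \cite{vial} obtain sharper rates in the linear model with a variance-aware algorithm.

\emph{Linear bandits.} We claim no novelty for the estimation arguments in Appendix~\ref{app:regret}. The determinant estimate is the usual potential argument \cite{abbasi}, with one update per list as in \cite{qin}. Lemma~\ref{lem:confidence} is an instance of the method of mixtures \cite{pena,abbasi}. We apply it directly to the least-squares loss, which avoids a separate bias term. This form of the confidence bound appears in Flynn et al.\ \cite{flynn} and Kirschner et al.\ \cite{kirschner}.

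\section{Conclusions and Future Work}
\label{sec:conclusions}

The regret bound of \lsb{} follows from one deterministic inequality for lists and the standard analysis of a linear bandit. The click probability is never evaluated at the UCBs, so nothing has to be known about their submodularity.

Our use of Chebyshev's inequality needs only nonincreasing examination probabilities and a lower bound on their average. It would be interesting to apply it to models with several clicks per list.

\clearpage
\appendix

\section{Proof for Arbitrary Lists}
\label{app:list}

By \eqref{eq:f}, Theorem~\ref{thm:list} says that $\sum_k p_km_k\ge\gamma f^*$. The sequence $p_k$ is nonincreasing. So is $m_k$, because both the gains and the set of candidates shrink as $k$ grows. Expanding $\sum_{j,k}(p_j-p_k)(m_j-m_k)\ge0$ gives Chebyshev's sum inequality,
\begin{equation}
  \sum_{k=1}^Kp_km_k\ge\Big(\frac1K\sum_{k=1}^Kp_k\Big)\Big(\sum_{k=1}^Km_k\Big).
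  \label{eq:chebyshev}
\end{equation}
Submodularity gives $w_i\le c_{\max}$, and so $p_k\ge1-(k-1)c_{\max}$. Since also $p_1=1$ and $p_k\ge0$, the first factor in \eqref{eq:chebyshev} is at least $\max\{\frac1K,1-\frac{K-1}2c_{\max}\}$.

For the second factor, let $g(S)=\langle c(S)-c(\emptyset),\theta^*\rangle$, so that $g(S_k)=w_1+\dots+w_k$. For each $k\in[K]$,
\[
  f^*\stackrel{(a)}{\le}g(A^*)\stackrel{(b)}{\le}g(S_{k-1})+Km_k
  \stackrel{(c)}{\le}\sum_{i<k}m_i+Km_k .
\]
Here (a) is \eqref{eq:f} for $A^*$, with the examination probabilities bounded by one; (b) holds because adding the items of $A^*$ to $S_{k-1}$ gains at most $m_k$ per item and ends in a superset of $A^*$; and (c) uses $w_i\le m_i$. Hence $r_k=f^*-\sum_{i\le k}m_i$ satisfies $r_k=r_{k-1}-m_k\le(1-1/K)r_{k-1}$, and $r_K\le f^*/e$. The second factor in \eqref{eq:chebyshev} is therefore at least $(1-1/e)f^*$, which proves Theorem~\ref{thm:list}.\qed

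\section{Proof for Regret Bound}
\label{app:regret}

We use the abbreviations
\[
  D=d\log\Big(1+\frac{nK}{d\sigma^2}\Big),\qquad
  \Lambda=\frac{D}{\log(1+\sigma^{-2})},\qquad
  z_t=\sum_{k\le N_t}\|x_{t,k}\|_{M_{t-1}^{-1}}^2 .
\]
The matrix $Q_t=M_{t-1}^{-1/2}(M_t-M_{t-1})M_{t-1}^{-1/2}$ is positive semidefinite with trace $z_t/\sigma^2$. So $\det M_t/\det M_{t-1}=\det(I_d+Q_t)\ge1+z_t/\sigma^2$, and
\begin{equation}
\begin{split}
  \log(1+\sigma^{-2})\sum_{t=1}^n\min\{1,z_t\}
  &\stackrel{(a)}{\le}\sum_{t=1}^n\log(1+z_t/\sigma^2)\\
  &\le\log\det M_n
  \stackrel{(b)}{\le}d\log\frac{\tr M_n}{d}
  \stackrel{(c)}{\le}D,
\end{split}
\label{eq:potential}
\end{equation}
where (a) holds because the logarithm is concave and increasing, (b) is the AM--GM inequality for the eigenvalues, and (c) uses \eqref{eq:N}.

The only probabilistic estimate that we need is the following. The spare factor of $4$ in its hypothesis is used only in Appendix~\ref{app:norm}.

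\begin{lemma}
\label{lem:confidence}
If $\log\det M_n\le4D$ with probability one and $\alpha$ satisfies \eqref{eq:alpha}, then $P(\|\bar\theta_t-\theta^*\|_{M_t}>\alpha)\le1/n$ for each $0\le t\le n$.
\end{lemma}
\begin{proof}
Let $\xi=\|\bar\theta_t-\theta^*\|_{M_t}$. Completing the square gives
\[
  \ell(\theta):=\sigma^2\|\theta\|_2^2+\sum_{s\le t}\sum_{k\le N_s}\big(y_{s,k}-\langle x_{s,k},\theta\rangle\big)^2
  =\ell(\bar\theta_t)+\sigma^2\|\theta-\bar\theta_t\|_{M_t}^2 .
\]
Fix $\theta$ and go through the pairs $(s,k)\in[t]\times[K]$ in lexicographic order. The earlier responses determine $x_{s,k}$ and whether $(s,k)$ is examined. If it is, it contributes the factor $\exp(4u\eta-2u^2)$ to $\exp(2\ell(\theta^*)-2\ell(\theta))$, where $u=\langle x_{s,k},\theta-\theta^*\rangle$ and $\eta=y_{s,k}-w_{s,k}$. Hoeffding's lemma \cite{hoeffding} states that $\E e^{\lambda\eta}\le e^{\lambda^2/8}$ for any real $\lambda$ and any centered $\eta$ with values in an interval of length one. So each factor has conditional mean at most one, and
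\[
  \E\exp\big(2\sigma^2\xi^2-2\sigma^2\|\theta-\bar\theta_t\|_{M_t}^2\big)
  =\E e^{2\ell(\theta^*)-2\ell(\theta)}
  \le\exp\big(2\sigma^2\|\theta^*\|_2^2-2\sigma^2\|\theta\|_2^2\big).
\]
Integrate over $\theta\in\mathbb{R}^d$ and use Tonelli's theorem. The two Gaussian integrals differ by the factor $(\det M_t)^{-1/2}$, and hence
\[
  \E\big[e^{2\sigma^2\xi^2}(\det M_t)^{-1/2}\big]\le e^{2\sigma^2\|\theta^*\|_2^2}.
\]
We have $\det M_t\le\det M_n\le e^{4D}$, and \eqref{eq:alpha} gives $\sigma^2(\alpha^2-\|\theta^*\|_2^2)\ge D+2\log n$. By Markov's inequality, $P(\xi>\alpha)\le\exp\big(2D-2\sigma^2(\alpha^2-\|\theta^*\|_2^2)\big)\le1/n$.
\end{proof}

We turn to Theorem~\ref{thm:main}. Define
\[
  \cE_t=\big\{\|\bar\theta_{t-1}-\theta^*\|_{M_{t-1}}\le\alpha\big\},\qquad
  X_t=\I{\cE_t}\sum_{k\le N_t}(m_{t,k}-w_{t,k}).
\]
The history before time $t$ determines $\cE_t$ and $A_t$, and given this history, $k\le N_t$ has probability $p_{t,k}$. By Theorem~\ref{thm:list}, the conditional mean of $X_t$ is thus at least $\I{\cE_t}(\gamma f^*-f(A_t))$. By \eqref{eq:potential} and Lemma~\ref{lem:confidence}, $\cE_t$ fails with probability at most $1/n$, and in that case we use $f^*-f(A_t)/\gamma\le1$. Therefore,
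\begin{equation}
  R^\gamma(n)\le1+\frac1\gamma\,\E\sum_{t=1}^nX_t .
  \label{eq:reduction}
\end{equation}

On $\cE_t$, the Cauchy--Schwarz inequality gives $0\le U_t(x)-\langle x,\theta^*\rangle\le2\alpha\|x\|_{M_{t-1}^{-1}}$ for all $x$. The item at position $k$ has the largest UCB among the available items, so
\[
  m_{t,k}\le U_t(x_{t,k})\le w_{t,k}+2\alpha\|x_{t,k}\|_{M_{t-1}^{-1}} .
\]
Summing over the at most $K$ examined positions and applying Cauchy--Schwarz, we get
\begin{equation}
  X_t^2\le4\alpha^2Kz_t .
  \label{eq:step}
\end{equation}
Finally, $M_{t-1}\succeq I_d$ and \eqref{eq:N} give $z_t\le K$, and so $z_t\le K\min\{1,z_t\}$. By \eqref{eq:potential}, $\sum_tz_t\le K\Lambda$. Hence
\[
  \sum_{t=1}^nX_t\le\Big(n\sum_{t=1}^nX_t^2\Big)^{1/2}\le2\alpha K\sqrt{n\Lambda}.
\]
Substituting this into \eqref{eq:reduction} yields \eqref{eq:bound} and proves Theorem~\ref{thm:main}.\qed

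\begin{remark}
Gupta et al.\ note that the greedy rule may be replaced by any $\gamma$-approximation oracle, possibly with a different $\gamma$. The proof above covers this variant too. Let $u_k$ be $U_t(x_{t,k})$ clipped to $[0,1]$, and suppose that $A_t$ maximizes the click probability computed from clipped UCBs up to a factor of $\gamma$. On $\cE_t$, that maximum is at least $f^*$ and $u_k\ge w_{t,k}$, so
$\gamma f^*\le\sum_ku_k\prod_{i<k}(1-u_i)\le\sum_kp_{t,k}u_k$.
This replaces Theorem~\ref{thm:list}, and the rest is unchanged with $u_k$ in place of $m_{t,k}$.
\end{remark}

\section{Proof for Unnormalized Features}
\label{app:norm}

This appendix establishes Proposition~\ref{prop:norm}, in the notation of Appendix~\ref{app:regret}.

\medskip\noindent\textbf{Part (i).}
Take $K=1$, $E=\{1,2\}$, $d=33$, and $n\ge5$. Let $v_1$ be the indicator vector of the first $16$ topics and $v_2$ that of the other $17$. Set $c(S)=\sum_{a\in S}v_a$ and $\theta^*=v_1/16$. Item $1$ is always clicked and item $2$ never is.

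If only item $2$ is shown in the first $s$ steps, then $\bar\theta_s=0$ and
\[
  U_{s+1}(v_1)=4\alpha,\qquad U_{s+1}(v_2)=\alpha\sqrt{\frac{17}{1+17s/\sigma^2}} .
\]
The second value is larger when $\sigma^2>272s$. So for $\sigma^2\ge272n$, the algorithm always shows item $2$ and $R^\gamma(n)=n$. Now choose $\alpha$ with equality in \eqref{eq:alpha} and let $\sigma\to\infty$. Then $\alpha\to\|\theta^*\|_2=1/4$ and $\Lambda\to n$. Since $\gamma=1-1/e$, the right-hand side of \eqref{eq:bound} tends to $n/(2\gamma)+1<0.8n+1\le n$. Thus \eqref{eq:bound} fails for large $\sigma$.

\medskip\noindent\textbf{Part (ii).}
The vectors $x_k$ of a list are nonnegative and sum to a vector in $[0,1]^d$. Hence $\sum_k\|x_k\|_2^2\le d$, and \eqref{eq:N} holds automatically when $K\ge d$. It remains to treat $K<d$ and $\sigma\le1$.

In this case, $D\ge d\log(1+n/d)\ge\min\{n,d\}\log2$. Since $\alpha\ge\sqrt D/\sigma$, $\Lambda\ge\sigma^2D$, and $\gamma<\log2$, the right-hand side of \eqref{eq:bound} is at least $2\min\{n,d\}\sqrt n$. If $n\le d^2$, this exceeds $n\ge R^\gamma(n)$ and we are done. So let $n>d^2$. Then $\tr M_n\le d+nd/\sigma^2$ gives
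\[
  \log\det M_n\le d\log\Big(1+\frac n{\sigma^2}\Big)\le2d\log\Big(1+\frac n{d\sigma^2}\Big)\le2D .
\]
Lemma~\ref{lem:confidence} therefore applies, \eqref{eq:reduction} and \eqref{eq:step} remain valid, and the first two inequalities in \eqref{eq:potential} give $\sum_t\min\{1,z_t\}\le2\Lambda$.

Moreover, $4\alpha^2\ge4D\ge4d\log2>K$, so $X_t^2\le K^2\le4\alpha^2K$. Together with \eqref{eq:step}, this gives $X_t^2\le4\alpha^2K\min\{1,z_t\}$, and hence
\[
  \sum_{t=1}^nX_t\le2\alpha\sqrt{2Kn\Lambda}.
\]
If $K\ge2$, then $\sqrt{2K}\le K$ and \eqref{eq:bound} follows from \eqref{eq:reduction}. If $K=1$, then $f^*-f(A_t)/\gamma\le f^*-f(A_t)=m_{t,1}-w_{t,1}$. So \eqref{eq:reduction} holds without the factor $1/\gamma$, and \eqref{eq:bound} follows from $\sqrt2<1/\gamma$.\qed

\end{document}
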